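\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bphi}{\boldsymbol{\varphi}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\blam}{\boldsymbol{\lambda}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\av}{\operatorname{av}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\title{Local Gaussianity and zero--one laws for finite-variance autoregressions with typical coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent A stationary process with a linear conditional mean can have Student's $t$ as its marginal distribution whatever its coefficients in the stationarity region. The known construction is conditionally heteroskedastic. We determine which other marginal distributions are possible, and when heteroskedasticity is necessary, for all but a vanishing share of the volume of the stationarity region as the order $p$ grows. The processes considered are strictly stationary with finite variance. Outside such an exceptional set of coefficients, every standardized process with the given conditional mean is locally Gaussian: on a window of $p^{1-o(1)}$ observations, its empirical distribution is with high probability close to a normal distribution with a random variance. The errors are arbitrary martingale differences, and their law may be chosen after the coefficients. We also prove two zero--one laws. The share of the stationarity region compatible with a given marginal distribution is one for a normal variance mixture and tends to zero otherwise. If the conditional variance must be constant, the share is one for a normal distribution and tends to zero otherwise.
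\end{abstract}

\section{Introduction}

Many time series models are designed to combine a non-Gaussian marginal distribution with the linear forecasts of an autoregression. Early examples are the gamma model of Gaver and Lewis (1980) and the Laplace model of Dewald and Lewis (1985). General treatments of the first order case are given by Grunwald et al.\ (2000) and Pitt et al.\ (2002). Higher orders are usually reached by mixing first order transitions (Jacobs and Lewis, 1983; Mena and Walker, 2007; Zheng et al., 2022). This allows many marginal distributions but covers only a part of the stationarity region.

The Student's $t$ autoregression is different. Meitz, Preve, and Saikkonen (2018, Theorem 1), with Spanos (1994) as a precursor, show that it exists at every order and for every stationary coefficient vector, and they base their mixture autoregressive model on it. They point out that its existence is not evident and that, unlike its Gaussian counterpart, it is conditionally heteroskedastic. Two questions arise. Which marginal distributions are compatible with a non-negligible part of the stationarity region? And is the heteroskedasticity a by-product of one construction, or is it forced by the marginal distribution?

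In this paper, we answer both questions for distributions with a finite variance, measuring sets of coefficients by their volume and letting the order tend to infinity. Our main result is that a typical coefficient vector makes \emph{every} process with the corresponding conditional mean locally Gaussian. It follows that a marginal distribution is compatible either with the whole stationarity region or with a vanishing share of it. The first case occurs exactly for normal variance mixtures. We further show that every non-normal member of this class requires conditional heteroskedasticity for all but a vanishing share of the coefficients.

The closest earlier results concern the tendency of linear filters to produce normality. Mallows (1967) bounds the distance from normality for independent errors in terms of the filter and the error distribution. Peligrad and Utev (2006) prove limit theorems for linear processes with a fixed dependent input. Diaconis and Freedman (1984) show that, under mild conditions, most projections of a given high-dimensional data set are nearly normal. In these results the input is restricted, or is fixed before the filter is chosen. An existence question has the opposite order of quantifiers, because the errors can be tailored to the coefficients. Such tailoring is powerful: limits of linear processes with independent errors include a large class of Poisson sums (Bickel and B\"uhlmann, 1996). That special singular spectra force an ergodic process to be Gaussian was discovered by Foia\c{s} and Str\u{a}til\u{a} (1968), but their theorem does not apply to autoregressions.

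We close with some notation. A normal distribution, possibly degenerate, is written $\mathcal N(\mu,\Gamma)$. For distributions $P_1,P_2$ on $\mathbb R^d$ with characteristic functions $\hat P_1,\hat P_2$, we let $\dist(P_1,P_2)$ be the integral of $|\hat P_1-\hat P_2|$ with respect to $\mathcal N(0,I_d)$. This metrizes weak convergence. The indicator of an event is $1\{\cdot\}$.

\section{Linear autoregressions with a given marginal distribution}

Let
\[
\mathbb S^p=\Bigl\{\bphi\in\mathbb R^p:\ 1-\sum_{i=1}^p\varphi_iz^i\neq0\text{ for }|z|\le1\Bigr\}
\]
be the stationarity region. Consider a strictly stationary process $y_t$ ($t\in\mathbb Z$) with mean $\mu$ and finite variance, and let $\mathcal F_t$ be generated by $\{y_s,\ s\le t\}$. We call $y_t$ an AR($\bphi$) process, $\bphi\in\mathbb S^p$, if
\begin{equation}
E[y_t-\mu\mid\mathcal F_{t-1}]=\sum_{i=1}^p\varphi_i(y_{t-i}-\mu).\label{eq:AR}
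\end{equation}
The process need not be Markovian or ergodic, and it need not have a density. It can be written as
\begin{equation}
y_t=\mu+\sum_{j\ge0}\psi_j\varepsilon_{t-j},\qquad\sum_{j\ge0}\psi_j^2=1,\label{eq:MA}
\end{equation}
where the $\psi_j$ depend only on $\bphi$ and the errors $\varepsilon_t$ are stationary martingale differences with $E[\varepsilon_t^2]=Var[y_t]$.

For a distribution $F$ with a finite and positive variance, let $\mathcal A_p(F)$ be the set of $\bphi\in\mathbb S^p$ for which some AR($\bphi$) process has marginal distribution $F$. Let $\mathcal H_p(F)\subset\mathcal A_p(F)$ be the set for which this can be achieved with a constant $Var[y_t\mid\mathcal F_{t-1}]$. We call $F$ a normal variance mixture if it is the distribution of $\mu+W^{1/2}Z$, where $W\ge0$ is independent of $Z\sim\mathcal N(0,1)$. The following observation extends the construction of Meitz et al.\ (2018), in which $W$ is inverse gamma, and involves no new idea. (All proofs are collected in the Supplementary Material below.)

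\begin{thm}
Suppose $F$ is a normal variance mixture with a finite and positive variance. Then $\mathcal A_p(F)=\mathbb S^p$ for all $p$. If $F$ has no atom, the process can be chosen to be an ergodic Markov chain of order $p$.
\end{thm}

\section{Autoregressions with typical coefficients}

\subsection{Local Gaussianity}

Let $\vol_p$ be Lebesgue measure on $\mathbb S^p$, normalized to have total mass one, and set
\begin{equation}
R=\exp\{(\log p)^{1/3}\},\qquad T=\lfloor pR^{-1/2}\rfloor.\label{eq:RT}
\end{equation}
Denote by $\mathcal Y(\bphi)$ the class of AR($\bphi$) processes with mean zero and variance at most one. Its members with independent errors form the subclass $\mathcal Y_0(\bphi)$. For a fixed $d\ge1$, write $\by_t=(y_t,\ldots,y_{t-d+1})'$. Let $P_T$ be the empirical distribution of $\by_1,\ldots,\by_T$ and $\hat\Gamma_T=T^{-1}\sum_{t=1}^T\by_t\by_t'$. Our main result is as follows.

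\begin{thm}
Fix $d\ge1$ and $\delta>0$. The set of $\bphi\in\mathbb S^p$ with the following two properties has $\vol_p$--measure tending to one as $p\to\infty$.

(i) Every process in $\mathcal Y(\bphi)$ satisfies $E\bigl[\dist\bigl(P_T,\mathcal N(0,\hat\Gamma_T)\bigr)\bigr]\le\delta$.

(ii) The marginal distribution $F$ of every process in $\mathcal Y_0(\bphi)$ satisfies $\dist(F,\mathcal N(0,w))\le\delta$ for some $w\in[0,1]$.
\end{thm}

The exceptional set of coefficients is the same for all error processes. Taking expectations in (i) shows that the stationary distribution of $d$ consecutive observations is within $\delta$ of a mixture of centred normal distributions. In (ii) one has to allow $w<Var[y_t]$, because variance carried by very rare errors is invisible to weak convergence.

The proof of (i) has three steps. First, the partial autocorrelations of high order act on the weights $\psi_j$ like independent Gaussian perturbations. Second, these perturbations are spread over many frequencies at every lag. The response to any fixed finite number of shocks therefore has nearly Gaussian sample moments, with an error smaller than every power of $1/\log p$. Third, martingale difference errors can magnify this error by no more than a power of $\log p$. Part (ii) rests on a further property: the sum $\sum_j\psi_j^2$ is divided among weights of many different orders of magnitude.

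\subsection{Two zero--one laws}

We can now give a converse to Theorem 1.

\begin{thm}
Let $F$ be a distribution with a finite and positive variance.

(i) If $F$ is a normal variance mixture, then $\vol_p(\mathcal A_p(F))=1$ for all $p$. Otherwise $\vol_p(\mathcal A_p(F))\to0$ as $p\to\infty$.

(ii) If $F$ is normal, then $\vol_p(\mathcal H_p(F))=1$ for all $p$. Otherwise $\vol_p(\mathcal H_p(F))\to0$ as $p\to\infty$.
\end{thm}

Part (ii) covers independent errors. It also covers errors whose conditional distribution varies arbitrarily as long as its first two moments stay fixed.

Theorems 2 and 3 are asymptotic statements about volume. They give no rate and do not decide the case of any particular $\bphi$. A volume-typical autoregression is highly predictable, with a prediction error variance of order $1/p$ relative to the variance of the process. Exceptional coefficients do exist. If $\varphi_i\ge0$ and $\sum_i\varphi_i<1$, one may copy $y_{t-i}$ with probability $\varphi_i$ and otherwise draw afresh from $F$, so that $\bphi\in\mathcal A_p(F)$ for every $F$ (Jacobs and Lewis, 1983).

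\section{Examples}

Student's $t$--distribution with more than two degrees of freedom and the Laplace distribution are non-normal variance mixtures. Each is compatible with the whole stationarity region, but with only a vanishing share of it if the conditional variance is constant. In this sense, some form of the heteroskedasticity in the component models of Meitz et al.\ (2018) is unavoidable.

A nondegenerate normal variance mixture is symmetric, unimodal, and unbounded. Hence gamma, Poisson, Bernoulli, and uniform marginals are compatible with only a vanishing share of the stationarity region, whatever construction is used. The same holds for any skewed or multimodal stationary distribution of a Gaussian or Student's $t$ mixture autoregressive model.

\section*{Supplementary material}

The supplementary material follows the Appendix and contains seven lemmas and the proofs of Theorems 1--3.

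\section*{Appendix}
\subsection*{Properties of partial autocorrelations}

Functions on the unit circle are regarded as functions of either $z=e^{i\lambda}$ or $\lambda$. Integrals without a stated measure, convolutions, the inner product $\langle\cdot,\cdot\rangle$, and the norm $\|\cdot\|$ refer to $d\lambda/2\pi$.

Given $\kappa_1,\kappa_2,\ldots\in(-1,1)$, set $\Phi_0=1$ and $B_k(z)=z^{k+1}\Phi_k(1/z)/\Phi_k(z)$. The Durbin--Levinson recursion reads
\begin{equation}
\Phi_{k+1}=\Phi_k(1-\kappa_{k+1}B_k),\qquad B_{k+1}=z\,\frac{B_k-\kappa_{k+1}}{1-\kappa_{k+1}B_k}.\label{eq:DL}
\end{equation}
Each $B_k$ is a finite Blaschke product, so $|B_k|=1$ on the circle. Writing $\Phi_p(z)=1-\sum_i\varphi_iz^i$ gives a bijection from $(-1,1)^p$ to $\mathbb S^p$ (Barndorff-Nielsen and Schou, 1973). Define
\[
\sigma_k^2=\prod_{l=1}^k(1-\kappa_l^2),\quad\Psi_k=\frac{\sigma_k}{\Phi_k},\quad f_k=|\Psi_k|^2,\quad\rho_k(d\lambda)=f_k\frac{d\lambda}{2\pi},\quad K_k=\sum_{l=0}^k\frac1{f_l}.
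\]
Then $\rho_k$ is a probability measure, and the polynomials $z^l\Phi_l(1/z)/\sigma_l$, $l\le k$, are orthonormal in $L^2(\rho_k)$. The $\rho_k$ converge weakly to a measure $\rho$ for which all these polynomials are orthonormal (Simon, 2005, Sec.\ 1.7). In particular, $\|\Psi_k\|=1$, and $\Psi_p=\sum_j\psi_jz^j$ with the weights in \eqref{eq:MA}.

By the Cauchy--Schwarz inequality, a polynomial $Q$ of degree at most $l\le k$ satisfies
\begin{equation}
|Q(e^{i\lambda})|^2\le K_l(\lambda)\int|Q|^2d\rho_k,\label{eq:Chr}
\end{equation}
and for each $\lambda$ equality holds for some $Q$ with $Q(e^{i\lambda})=1$. The same is true for $\rho$, whence $\rho(\{\lambda\})\le1/K_\infty(\lambda)$. The derivative of the argument of $B_k$ is $\tau_k=|B_k'|$. From \eqref{eq:DL} we get $\tau_{k+1}=1+\tau_kf_{k+1}/f_k$, and therefore
\begin{equation}
\tau_k=f_kK_k.\label{eq:tau}
\end{equation}

Under $\vol_p$, the partial autocorrelations are independent and the density of $\kappa_k$ is proportional to $(1-\kappa)^{\lfloor k/2\rfloor}(1+\kappa)^{\lfloor(k-1)/2\rfloor}$, the Jacobian of step $k$ of the recursion (Jones, 1987). These densities do not depend on $p$, so one infinite sequence serves for all orders. For odd $k$ the first two moments of $\kappa_k$ are $0$ and $1/(k+2)$. For even $k$ they are $-1/(k+1)$ and $1/(k+1)$. Moreover, $k^{1/2}\kappa_k$ is asymptotically standard normal, and $|\kappa_k|>k^{-2/5}$ has probability $O(\exp(-k^{1/5}/3))$.

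\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}

\section*{Supplementary material for ``Local Gaussianity and zero--one laws for finite-variance autoregressions with typical coefficients''}

We use $\PP$ and $\EE$ for the random coefficients, and $P$ and $E$ for a process whose coefficients have been fixed. The order $p$ is tacitly large, and $C$ denotes a constant that does not depend on $p$. We write $D_n(z)=1+\cdots+z^{n-1}$ and let $\omega_n=|D_n|^2/n$ be the Fej\'er kernel. Thus $\int\omega_n=1$ and $\omega_n(\lambda)\le Cn/(1+n^2\lambda^2)$ for $|\lambda|\le\pi$. Bernstein's inequality states that $\sup|Q'|\le k\sup|Q|$ on the unit disc for a polynomial $Q$ of degree $k$.

Stationary laws with bounded second moments form a weakly compact set, and \eqref{eq:AR} is preserved under joint limits of such laws and of $\bphi$. Hence the suprema over $\mathcal Y(\bphi)$ and $\mathcal Y_0(\bphi)$ that we use are upper semicontinuous and so measurable. Similarly, $\mathcal A_p(F)$ and $\mathcal H_p(F)$ are closed in $\mathbb S^p$, since a fixed $F$ makes $y_t^2$ uniformly integrable.

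All our assertions about the coefficients concern convergence in probability. The event that $|\kappa_k|\le k^{-2/5}$ for all $k>k_0$ has probability tending to one as $k_0\to\infty$. By dominated convergence it suffices to argue conditionally on this event and on $\kappa_1,\ldots,\kappa_{k_0}$, for a fixed $k_0\ge6$. We therefore assume that the $\kappa_k$ are independent, that the first $k_0$ of them are nonrandom, and that for $k>k_0$
\begin{equation}
|\kappa_k|\le k^{-2/5},\qquad\EE\kappa_k=-\frac{1\{k\text{ even}\}}k+O(k^{-2}),\qquad\EE\kappa_k^2=\frac1k+O(k^{-2}).\label{eq:mom}
\end{equation}
Let $\mathcal G_k$ be generated by $\kappa_1,\ldots,\kappa_k$. For $k>k_0$, let $g_k$ be the increasing function of $\kappa_k$ that is standard normal. Weak convergence together with convergence of second moments implies $L^2$ convergence of quantile functions, so that
\begin{equation}
\EE(k^{1/2}\kappa_k-g_k)^2\to0.\label{eq:couple}
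\end{equation}

\section{Auxiliary results}

\subsection{The spectrum of a typical autoregression}

For rotation invariant complex $\kappa_k$ of the same size, Chhaibi and Najnudel (2019) identify $\rho$ with normalized critical Gaussian multiplicative chaos. Their result is not used here, but it suggests Lemma 2. The proof of that lemma combines two known devices, size biasing (Kahane and Peyri\`ere, 1976) and summation of oscillating phases (Kiselev et al., 1998).

\begin{lemma}
Let $A=44$ and $J=p^{3A+2}$. With probability tending to one, $|\log\Phi_k(z)|\le A\log p$ for all $k\le p$ and $|z|\le1$, and $\sum_{j>J/2}\psi_j^2\le4p^{-2}$. Here $\log\Phi_k$ is the analytic branch vanishing at zero.
\end{lemma}

\begin{proof}
Let $|z|=1$ and $M_k(z)=\sum_{l\le k}(\kappa_l-\EE\kappa_l)B_{l-1}(z)$. By \eqref{eq:mom} and Chebyshev's inequality, $\sum_{l\le p}\kappa_l^2\le2\log p$ with probability tending to one. On this event, \eqref{eq:DL} gives $|\log\Phi_k+M_k|\le3\log p$ for all $k\le p$ and all $z$.

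The inequality $e^x\le1+x+x^2$ for $|x|\le1$ yields $\EE\exp(\pm10\operatorname{Re}M_k(z))\le Cp^{100}$, and likewise for the imaginary part. Thus $\PP(|M_k(z)|>40\log p)\le Cp^{-100}$. With probability tending to one we then have $|\log\Phi_k|\le43\log p$, for all $k\le p$, on a grid of $p^{89}$ equally spaced points. Bernstein's inequality gives first $\sup|\Phi_k|\le2p^{43}$ and then $|\Phi_k(z)/\Phi_k(z_0)-1|\le2\pi p^{-2}$, where $z_0$ is the grid point nearest to $z$. This proves the first claim on the circle, and the maximum principle extends it to the disc. The second claim follows from $\sum_jj^2\psi_j^2\le\sup|\Psi_p'|^2\le p^{6A+2}$.
\end{proof}

\begin{lemma}
(i) Almost surely, $\rho$ has no atoms.

(ii) Let $r=p^{-1/2}$ and let $a=a_p$ be integers with $p^{1/2}\le a\le p$. Then $\rho_a\{\lambda:\rho_a([\lambda-3r,\lambda+3r])>4/R\}\to0$ in probability.

(iii) $\sup_{x>0}\rho_p\{x\le\tau_p\le xR^4\}\to0$ in probability.
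\end{lemma}

\begin{proof}
Let $q\in\{1,2\}$. Call $\blam=(\lambda_1,\ldots,\lambda_q)$ regular if $\lambda_i\notin\pi\mathbb Z$ for each $i$ and, when $q=2$, $\lambda_1\pm\lambda_2\notin2\pi\mathbb Z$. Let $\blam$ lie in a compact set $\mathcal K$ of regular points. Call a sequence negligible if its partial sums are bounded by a nonrandom constant, uniformly on $\mathcal K$.

Write $B_{k-1}(e^{i\lambda_i})=e^{i\theta_i}$, suppressing $k$. By \eqref{eq:DL}, increasing $k$ by one increases $\theta_i$ by $\lambda_i+O(k^{-2/5})$. Let $\alpha_k$ be one of $\theta_i$, $\theta_i+k\pi$, $2\theta_i$, $\theta_1\pm\theta_2$, and let $\alpha$ be the corresponding one of $\lambda_i$, $\lambda_i+\pi$, $2\lambda_i$, $\lambda_1\pm\lambda_2$. Then
\[
\frac{e^{i\alpha_{k+1}}}{k+1}-\frac{e^{i\alpha_k}}k=(e^{i\alpha}-1)\frac{e^{i\alpha_k}}k+O(k^{-7/5}),
\]
so $k^{-1}\cos\alpha_k$ is negligible. The ratio $h_i=f_k(\lambda_i)/f_{k-1}(\lambda_i)=(1-\kappa_k^2)/|1-\kappa_ke^{i\theta_i}|^2$ satisfies
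\begin{align*}
h_i&=1+2\kappa_k\cos\theta_i+2\kappa_k^2\cos2\theta_i+O(k^{-6/5}),\\
\log h_i&=2\kappa_k\cos\theta_i+\kappa_k^2(\cos2\theta_i-1)+O(k^{-6/5}).
\end{align*}
Put $\nu_k=\EE[\prod_ih_i\mid\mathcal G_{k-1}]$. The first expansion and \eqref{eq:mom} show that $\nu_k=1+O(1/k)$ and that $\log\nu_k$ is negligible. Let $\QQ_{\blam}$ be the probability measure whose density on $\mathcal G_k$ is $\prod_if_k(\lambda_i)/\prod_{l\le k}\nu_l$. For jointly measurable events $\mathcal E(\blam)\in\mathcal G_k$, Fubini's theorem gives
\begin{equation}
\EE\,\rho_k^{\otimes q}\{\blam\in\mathcal K:\mathcal E(\blam)\text{ occurs}\}\le C_{\mathcal K}\int_{\mathcal K}\QQ_{\blam}(\mathcal E(\blam))\,d\blam.\label{eq:bias}
\end{equation}

Under $\QQ_{\blam}$, the first two conditional moments of $\kappa_k$ given $\mathcal G_{k-1}$ are $\EE\kappa_k+2k^{-1}\sum_j\cos\theta_j$ and $1/k$, up to $O(k^{-6/5})$. To the same accuracy, the conditional mean of $\log h_i$ is
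\[
2\cos\theta_i\,\EE\kappa_k+\frac1k\Bigl(4\cos\theta_i\sum_j\cos\theta_j+\cos2\theta_i-1\Bigr),
\]
and the conditional covariance of $\log h_i$ and $\log h_j$ is $4k^{-1}\cos\theta_i\cos\theta_j$. Apart from negligible terms, these equal $1/k$ and $2k^{-1}1\{i=j\}$. Set $Y_k=\log(f_k/k)$. Up to a bounded term, the vector $(Y_k(\lambda_i))_i$ is then a martingale with bounded increments and predictable covariation $2(\log k)I_q+O(1)$. By the martingale functional central limit theorem (Ethier and Kurtz, 1986, Thm.\ 7.1.4), the processes $(2\log p)^{-1/2}Y_{\lfloor p^t\rfloor}(\lambda_i)$, $0\le t\le1$, converge under $\QQ_{\blam}$ to independent standard Brownian motions $\beta_i$.

Now $K_l=1+\sum_{k=1}^lk^{-1}e^{-Y_k}$. The sum of $1/k$ is $O(\log p)$ over $k\le p$, and eventually exceeds one over $p^t\le k\le p^{t'}$ for fixed $t<t'$. Continuity of $\beta_i$ and \eqref{eq:tau} therefore give, jointly in $i$ and for $0<c\le1$,
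\begin{equation}
\frac{\log K_{\lfloor p^c\rfloor}(\lambda_i)}{\sqrt{2\log p}}\overset d\to-\min_{[0,c]}\beta_i,\qquad
\frac{\log(\tau_p(\lambda_i)/p)}{\sqrt{2\log p}}\overset d\to\beta_i(1)-\min_{[0,1]}\beta_i.\label{eq:BM}
\end{equation}
Both limits are almost surely positive and have continuous distributions.

(i) At $z=\pm1$ we have $\log f_k=2\sum_{l\le k}(\pm1)^l\kappa_l+O(1)$, which has mean $-\log k+O(1)$ and variance $O(\log k)$. Hence $K_\infty=\infty$ almost surely at these points, and $\rho(\{0,\pi\})=0$. Next take $q=1$ and $M>0$. The set of interior points of $\mathcal K$ with $K_l<M$ is open. By weak convergence, Fatou's lemma, and \eqref{eq:bias}, its expected $\rho$--measure is at most $C_{\mathcal K}\int_{\mathcal K}\QQ_\lambda(K_l(\lambda)<M)\,d\lambda$. This tends to zero as $l\to\infty$ by \eqref{eq:BM}. Thus $K_\infty=\infty$ holds $\rho$--almost everywhere, which excludes atoms.

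It follows that the closed set of nonregular points is $\rho^{\otimes q}$--null. Since $\rho_k\to\rho$ weakly, $\limsup_k\EE\rho_k^{\otimes q}(\mathcal K^c)$ can be made arbitrarily small. In the remaining parts we may therefore restrict attention to $\mathcal K$.

(ii) Let $l=\lfloor p^{1/(8A+8)}\rfloor$. Apply Lemma 1 with $l$ in place of $p$ and note that $\sigma_k^{-1}=\|1/\Phi_k\|$. This gives $\sup K_l\le l^{4A+2}$ with probability tending to one. On this event, consider the extremal polynomial $Q$ in \eqref{eq:Chr} at $\lambda$. It has $\int|Q|^2d\rho_a=1/K_l(\lambda)\le1$, so $\sup|Q|\le l^{2A+1}$ and $\sup|Q'|\le p^{1/4}$. Hence $|Q|\ge1/2$ within distance $3r$ of $\lambda$, and $\rho_a([\lambda-3r,\lambda+3r])\le4/K_l(\lambda)$. As $\log R=o(\sqrt{\log p})$, the claim follows from \eqref{eq:bias} and \eqref{eq:BM}.

(iii) The square of the supremum is at most $\rho_p^{\otimes2}\{|\log\tau_p(\lambda_1)-\log\tau_p(\lambda_2)|\le4\log R\}$. Apply \eqref{eq:bias} and \eqref{eq:BM} with $q=2$.
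\end{proof}

\subsection{The response to finitely many shocks}

The next lemma is deterministic. It limits how much of a rational filter can be concentrated near one lag and one frequency. Let $\mathbb H^2$ be the space of square integrable functions on the circle whose Fourier series contain no negative powers of $z$.

\begin{lemma}
Let $\Theta$ be a finite Blaschke product and let $V\in\mathbb H^2$ be orthogonal to $\Theta\mathbb H^2$. For polynomials $Q_1,Q_2$ and integers $s\ge0$,
\[
|\langle V,z^sQ_1Q_2\rangle|^2\le\frac1{s+1}\int|Q_1V|^2\int|Q_2|^2|\Theta'|.
\]
\end{lemma}

\begin{proof}
Let $\Pi$ be the projection on $\mathbb H^2\ominus\Theta\mathbb H^2$, and let $h$ be the projection of $\bar Q_1V$ on $\mathbb H^2$. Then $\Pi h=h$, so the left hand side equals $|\langle h,\Pi z^sQ_2\rangle|^2$ and is at most $\|Q_1V\|^2\|\Pi z^sQ_2\|^2$. The norm $\|\Pi z^sQ_2\|$ is the distance from $z^sQ_2$ to the shift invariant space $\Theta\mathbb H^2$, so it is nonincreasing in $s$.

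Let $b_1,b_2,\ldots$ be the zeros of $\Theta$, with multiplicity. The range of $\Pi$ has the orthonormal Takenaka--Malmquist basis
\[
e_j(z)=\frac{(1-|b_j|^2)^{1/2}}{1-\bar b_jz}\prod_{l<j}\frac{z-b_l}{1-\bar b_lz},
\]
and $\sum_j|e_j|^2=|\Theta'|$ on the circle. By Bessel's inequality,
\[
\sum_{s\ge0}\|\Pi z^sQ_2\|^2=\sum_j\sum_{s\ge0}|\langle z^s,\bar Q_2e_j\rangle|^2\le\int|Q_2|^2|\Theta'|.
\]
Together with monotonicity, this proves the claim.
\end{proof}

We now approximate $\Psi_p$ by a sum of conditionally Gaussian filters. Fix an integer $L\ge2$ and a Lipschitz function $\chi:\mathbb R\to[0,1]$ that vanishes outside $(0,1)$. Let $n=\lfloor p/L\rfloor$ and $r=p^{-1/2}$. The index $a$ will range over $n,2n,\ldots,(L-1)n$. Put $U_k=B_k\Psi_k$, so that $|U_k|^2=f_k$.

To remove frequencies that carry too much mass, let $\mathcal C_a=\{\lambda:\rho_a([\lambda-r,\lambda+r])>4/R\}$, let $\mathcal C_a^+$ be its open $r$--neighbourhood, and set $m_a=1-\omega_n*1_{\mathcal C_a^+}$. This is an even trigonometric polynomial of degree less than $n$ with values in $[0,1]$. It is $O(p^{-1/2})$ on $\mathcal C_a$, and $1-O(p^{-1/2})$ at distance $2r$ or more from $\mathcal C_a$. Define $V_a=m_aU_a$ if $\sup|\log\Phi_a|\le A\log p$, and $V_a=0$ otherwise. Then $V_a$ is $\mathcal G_a$--measurable, has real Fourier coefficients, and satisfies $\|V_a\|\le1$ and
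\begin{equation}
\EE\|U_a-V_a\|^2\to0,\qquad\int_I|V_a|^2\le4/R\ \text{ for every arc $I$ of length at most $r$}.\label{eq:V}
\end{equation}
The first property follows from Lemmas 1 and 2(ii). For the second, either $I\subset\mathcal C_a$ and the integral is $O(1/p)$, or $I$ contains a point outside $\mathcal C_a$ and $\rho_a(I)\le4/R$. The approximating filter is
\[
\tilde\Psi=\sum_{j\in\mathbb Z}\tilde\psi_jz^j=p^{-1/2}\sum_aV_a\sum_{l=0}^{n-1}\chi(l/n)g_{a+l+1}z^l.
\]

\begin{lemma}
The quantity $\limsup_p\EE\|\Psi_p-\tilde\Psi\|^2$ can be made arbitrarily small by the choice of $L$ and $\chi$.
\end{lemma}

\begin{proof}
Write $\tn{\cdot}^2=\EE\|\cdot\|^2$. In this proof $C$ does not depend on $L$. With $\kappa=\kappa_{k+1}$, the recursion $\Psi_{k+1}=\Psi_k(1-\kappa^2)^{1/2}/(1-\kappa B_k)$ gives
\[
\sqrt{k+1}\,\Psi_{k+1}-\sqrt k\,\Psi_k=\sqrt k\,\Psi_k\bigl[\kappa B_k+\kappa^2B_k^2-\tfrac12(\kappa^2-k^{-1})+O(k^{-6/5})\bigr].
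\]
Sum over $n\le k<p$ and recall that $\|\Psi_k\|=1$. The remainders contribute $O(p^{3/10})$. Replacing $\kappa^2$ by its mean changes the sum by a martingale of norm $O(p^{1/5})$. By \eqref{eq:couple}, replacing $\sqrt k(\kappa-\EE\kappa)$ by $g_{k+1}$ changes it by a martingale of norm $o(\sqrt p)$. Dropping fewer than $L$ terms and using \eqref{eq:mom}, we obtain, in the norm $\tn{\cdot}$,
\begin{equation}
\sqrt p\,\Psi_p=\sqrt n\,\Psi_n+\sum_{k=n}^{Ln-1}g_{k+1}U_k+\sum_{k=n}^{Ln-1}\frac{B_kU_k-1\{k\text{ odd}\}U_k}{\sqrt k}+o(\sqrt p).\label{eq:dec}
\end{equation}

For $j=1,2$, the ratio of consecutive terms of the sequence $z^{-jk}B_k^j\Psi_k$ is $1+\kappa((j+1)B_k-j\bar B_k)+O(\kappa^2)$. Separating martingale and drift terms once more gives
\[
\tn{B_{a+l}^j\Psi_{a+l}-z^{jl}B_a^j\Psi_a}\le C(n/a)^{1/2},\qquad0\le l<n.
\]
In \eqref{eq:dec} we may thus replace $U_{a+l}$ by $z^lU_a$ and $B_{a+l}U_{a+l}$ by $z^{2l}B_aU_a$. The cost is at most $C(n\log L)^{1/2}$ in the first sum, by orthogonality, and $C\sqrt n\log L$ in the second, by the triangle inequality.

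After this replacement, summation by parts bounds the modulus of block $a$ of the second sum by $C|\Psi_a|\min\{\sqrt n,1/(\sqrt n|\sin\lambda|)\}$. Its norm is $o(\sqrt p)$, because $\rho_a\to\rho$ and $\rho(\{0,\pi\})=0$. In the first sum, replacing $U_a$ by $V_a$ costs $o(\sqrt p)$ by \eqref{eq:V}. Inserting $\chi$ and using orthogonality again, we conclude that
\[
\limsup_p\tn{\Psi_p-\tilde\Psi}\le CL^{-1/2}\log L+\Bigl(\int_0^1(1-\chi(x))^2dx\Bigr)^{1/2}.\qedhere
\]
\end{proof}

From here on constants may depend on $L$ and $\chi$. Let $\av$ denote the average over $t=1,\ldots,T$, and let $c_m$ be the $m$th moment of $\mathcal N(0,1)$. For $\xi\in\mathbb R^T$ define
\[
G_m(\xi)=\av\xi_t^m-c_m(\av\xi_t^2)^{m/2}.
\]
As $c_m=0$ for odd $m$, this is a homogeneous polynomial of degree $m$.

\begin{lemma}
Fix $m\ge1$ and $c>0$. Let $x_s$ be a nonrandom, finitely supported real sequence with $\sum_s|x_s|(|s|+p)^{-1/2}\le c$, and let $\xi_t=\sum_sx_s\tilde\psi_{t+s}$. For $p$ beyond a threshold that does not depend on $x$,
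\[
\PP\bigl(|G_m(\xi)|>R^{-1/5}\ \text{ or }\ |\xi_1|>\log^2p\bigr)\le C\exp(-\log^2p).
\]
\end{lemma}

\begin{proof}
Fix $a$ and write $V_a=\sum_jv_jz^j$. Define a taper $q_j$ by $\sum_jq_jz^{j+2n}=n^{-1}D_nD_{3n}$. It vanishes for $|j|>2n$ and equals one for $|j|<n$. We first show that $S_s(\lambda)=\sum_jq_jv_{j+s}e^{ij\lambda}$ satisfies
\begin{equation}
\sup|S_s|^2\le\frac{Cp^2\log p}{R(|s|+p)},\qquad\|S_s\|^2\le\frac{Cp\log p}{|s|+p}.\label{eq:S}
\end{equation}
We may assume that $V_a\ne0$ and $s\ge-3n$, since otherwise $S_s=0$. Take $V=z^{6p}V_a\in\mathbb H^2$ and $\Theta=z^{7p}B_a^2$. Then $\bar\Theta V=\sigma_az^{-p-a-1}m_a/\Phi_a(1/z)$ contains only negative powers of $z$, so Lemma 3 applies. Use it with $Q_1(z)=D_n(e^{-i\lambda}z)$, $Q_2(z)=D_{3n}(e^{-i\lambda}z)$, and the exponent $s-2n+6p\ge|s|+p$. This gives
\[
n^2|S_s(\lambda)|^2\le\frac1{|s|+p}\int|Q_1V_a|^2\int|Q_2|^2|\Theta'|.
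\]
The function $|\Theta'|$ is the derivative of $\arg\Theta=(7p+2a+2)\lambda-4\operatorname{Im}\log\Phi_a$. Its integral over any arc of length $1/n$ is therefore at most $C\log p$. Summing over such arcs, the bound on the Fej\'er kernel gives $\int|Q_2|^2|\Theta'|\le Cn^2\log p$. In the same way \eqref{eq:V} gives $\int|Q_1V_a|^2\le Cn^2/R$, while the average of this integral over $\lambda$ is $n\|V_a\|^2\le n$. This proves \eqref{eq:S}.

Now $\xi=\sum_a\xi^{(a)}$, where for $1\le t\le T$
\[
\xi^{(a)}_t=p^{-1/2}\sum_{l=0}^{n-1}\chi(l/n)g_{a+l+1}\eta_{t-l},\qquad\eta_j=q_j\sum_sx_sv_{j+s}.
\]
The taper has no effect here because $|t-l|<n$. The Fourier transform of $\eta$ is $\sum_sx_sS_s$. By \eqref{eq:S}, its squared modulus is at most $Cp^2R^{-1}\log p$, and $\sum_j\eta_j^2\le Cp\log p$. Given $\mathcal G_a$, the vector $\xi^{(a)}$ is centred Gaussian. Its covariance matrix $\Sigma_a$ has diagonal elements $p^{-1}\sum_j\chi((t-j)/n)^2\eta_j^2$. Since $\chi$ is Lipschitz and $T/p\sim R^{-1/2}$, we obtain
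\begin{equation}
\frac{\lambda_{\max}(\Sigma_a)}T\le\frac{C\log p}{R^{1/2}},\qquad\Sigma_a(t,t)\le C\log p,\qquad|\Sigma_a(t,t)-\Sigma_a(1,1)|\le\frac{C\log p}{R^{1/2}}.\label{eq:Sig}
\end{equation}
In particular, each $\xi_t^{(a)}$ has $L^b(\PP)$ norm at most $C(b\log p)^{1/2}$ for all $b\ge2$.

Let $H_j(x;w)$ be the Hermite polynomial defined as the mean of $(x+iw^{1/2}Z)^j$, $Z\sim\mathcal N(0,1)$. For fixed $j\ge1$ put
\[
h_a=\av H_j\Bigl(\sum_{a'\le a}\xi_t^{(a')};\sum_{a'\le a}\Sigma_{a'}(t,t)\Bigr),\qquad h_0=0.
\]
The mean of $H_j(x+v^{1/2}Z;w+v)$ is $H_j(x;w)$, so $\EE[h_a\mid\mathcal G_a]=h_{a-n}$. A polynomial $h$ in independent standard normal variables satisfies $\|h-\EE h\|_{L^b}\le C\sqrt b\,\||\nabla h|\|_{L^b}$ for $b\ge2$, with an absolute constant (Pisier, 1986, Ch.\ 2). Apply this conditionally on $\mathcal G_a$, with $b=\log^2p$. The gradient of $h_a$ with respect to $g_{a+1},\ldots,g_{a+n}$ satisfies $|\nabla h_a|^2\le T^{-1}\lambda_{\max}(\Sigma_a)\av(jH_{j-1})^2$, with the same arguments as in $h_a$. By \eqref{eq:Sig},
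\[
\|h_a-h_{a-n}\|_{L^b}\le R^{-1/4}\log^Cp.
\]
Sum over the $L-1$ blocks, and use \eqref{eq:Sig} to replace each $\sum_a\Sigma_a(t,t)$ by $w=\sum_a\Sigma_a(1,1)$. This gives $\|\av H_j(\xi_t;w)\|_{L^b}\le R^{-1/4}\log^Cp$.

A random variable exceeds $e$ times its $L^b$ norm with probability at most $e^{-b}$. Outside an event of probability $Ce^{-b}$ we thus have $|\xi_1|\le\log^2p$ and $|\av H_j(\xi_t;w)|\le R^{-1/4}\log^Cp$ for $1\le j\le\max(m,2)$. Since $x^j=\sum_l\binom jlc_lw^{l/2}H_{j-l}(x;w)$ and $w\le C\log p$, it follows that $|\av\xi_t^j-c_jw^{j/2}|\le R^{-1/4}\log^Cp$. Taking $j=2$ and $j=m$ proves the lemma, because $R$ grows faster than every power of $\log p$.
\end{proof}

\subsection{Polynomials in martingale differences}

\begin{lemma}
Fix $m\ge0$ and $c>0$. Let $\zeta_1,\ldots,\zeta_N$ be martingale differences with $N\le p^c$ and $\sum_sE\zeta_s^2\le c\log p$. Let $Q$ be a polynomial in $N$ variables, of degree at most $m$, whose coefficients are nonrandom and bounded by one in absolute value. Then $P(|Q(\zeta)|>\log^Cp)\le C/\log p$, where $C$ depends only on $m$ and $c$.
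\end{lemma}

\begin{proof}
A square integrable martingale $M$ starting from zero, with quadratic variation $[M]$ and predictable variation $\langle M\rangle$, satisfies
\begin{equation}
P(|M_N|\ge x,\ [M]_N+\langle M\rangle_N\le v)\le2\exp(-x^2/(2v))\label{eq:BT}
\end{equation}
for $x,v>0$ (Bercu and Touati, 2008, Thm.\ 2.1). Let $\Omega$ be the event that the sum of the $\zeta_s^2$ and of their conditional expectations given the past is at most $\log^2p$. By Markov's inequality, $P(\Omega^c)\le2c/\log p$. Set $b_0=1$, $\pi_0=0$, and
\[
b_m=1+(\log^2p+m\log^mp)b_{m-1},\qquad\pi_m=mN\pi_{m-1}+2\exp(-\tfrac12\log^2p).
\]
We show by induction that $P(\Omega,\ |Q(\zeta)|>b_m)\le\pi_m$ for every admissible $Q$, which proves the lemma.

The case $m=0$ is clear. For $m\ge1$, group the monomials by their last variable:
\[
Q(\zeta)=Q(0)+\sum_{s=1}^N\sum_{j=1}^m\zeta_s^jQ_{s,j}(\zeta_1,\ldots,\zeta_{s-1}).
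\]
Each $Q_{s,j}$ has degree at most $m-1$ and coefficients bounded by one. On $\Omega$, apart from an event of probability at most $mN\pi_{m-1}$, all $|Q_{s,j}|$ are at most $b_{m-1}$. The terms with $j\ge2$ then contribute at most $mb_{m-1}\log^mp$, because $\sum_s|\zeta_s|^j\le\log^jp$. The terms with $j=1$ coincide with the martingale $\sum_s\zeta_sQ_{s,1}1\{|Q_{s,1}|\le b_{m-1}\}$. Applying \eqref{eq:BT} to it with $x=b_{m-1}\log^2p$ and $v=b_{m-1}^2\log^2p$ completes the induction.
\end{proof}

\subsection{The magnitudes of the moving average weights}

\begin{lemma}
For every fixed $c>1$,
\[
s_p(c)\overset{def}=\sup_{v>0}\sum_j\psi_j^2\,1\{v<|\psi_j|\le cv\}\to0\quad\text{in probability}.
\]
\end{lemma}

\begin{proof}
We work on the event of Lemma 1 and first show that the lags are spread out, in the sense that
\begin{equation}
\sup_{x>0}\sum_j\psi_j^2\,1\{x\le2j+p\le xR\}\to0\quad\text{in probability}.\label{eq:lags}
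\end{equation}
For $x>0$ let $\varrho=e^{-1/x}$ and define, for $z$ on the circle,
\[
h=\log\frac{|\Phi_p(\varrho z)|^2}{\varrho^p|\Phi_p(z)|^2},\qquad M(x)=\sum_j\psi_j^2e^{-(2j+p)/x}=\int e^{-h}d\rho_p.
\]
Factorize $\Phi_p(z)=\prod_{l=1}^p(1-b_lz)$ with $|b_l|<1$. Then $\tau_p=1+\sum_l(1-|b_l|^2)/|1-b_lz|^2$. The identity $|1-\varrho b|^2=\varrho|1-b|^2+(1-\varrho)(1-\varrho|b|^2)$ and the bound $(1-\varrho)/\varrho\ge1/x$ give $e^h\ge1+(\tau_p-1)/x$. Hence $h\ge0$ and
\begin{equation}
M(x)\le\rho_p\{\tau_p\le xR\}+1/R\qquad(x\ge1).\label{eq:up}
\end{equation}

For a lower bound, apply \eqref{eq:Chr} to $D_p(e^{-i\lambda}z)$. Together with \eqref{eq:tau}, this gives $f_p\le p^{-1}\tau_p\,(\omega_p*f_p)$, and so
\[
\int_{\{\tau_p\le x/R\}}h\,d\rho_p\le\frac x{Rp}\int h\,(\omega_p*f_p)\le\frac x{Rp}\sup(\omega_p*h).
\]
Here $\omega_p*h=p/x+2\operatorname{Re}(Q(\varrho z)-Q(z))$, where $Q=\omega_p*\log\Phi_p$ is a polynomial of degree less than $p$ bounded by $A\log p$. Bernstein's inequality gives $\omega_p*h\le(1+2A\log p)p/x$. Since $e^{-h}\ge1-h$,
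\begin{equation}
M(x)\ge\rho_p\{\tau_p\le x/R\}-CR^{-1}\log p\qquad(x>0).\label{eq:low}
\end{equation}
As $e^{-1/2}-e^{-1}>1/5$, the sum in \eqref{eq:lags} is at most $5(M(2xR)-M(x))$. It is zero unless $xR\ge p$. By \eqref{eq:up} and \eqref{eq:low} it is therefore at most $5\rho_p\{x/R<\tau_p\le2xR^2\}+o(1)$, uniformly in $x$. Now \eqref{eq:lags} follows from Lemma 2(iii).

It remains to pass from lags to magnitudes. By Lemma 5, applied to sequences supported on one point, $(2j+p)\tilde\psi_j^2\le\log^4p$ for all $0\le j\le J$ with probability tending to one. On this event, the lags $j\le J$ with $(2j+p)\psi_j^2>4\log^4p$ contribute at most $4\|\Psi_p-\tilde\Psi\|^2$ to $\sum_j\psi_j^2$. The lags $j\le J$ with $(2j+p)\psi_j^2<\log^{-2}p$ contribute $O(1/\log p)$, and the lags $j>J$ contribute $o(1)$. For the other lags, $v<|\psi_j|\le cv$ confines $2j+p$ to an interval whose endpoints have ratio $4c^2\log^6p\le R$. Thus \eqref{eq:lags} gives $s_p(c)\le4\|\Psi_p-\tilde\Psi\|^2+o_{\PP}(1)$, and Lemma 4 completes the proof.
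\end{proof}

\section{Proofs}

\begin{proof}[\textbf{\emph{Proof of Theorem 1}}]
Let $z_t$ be the Gaussian AR($\bphi$) process with mean zero and variance one, independent of $W$. The process $\mu+W^{1/2}z_t$ has marginal distribution $F$, and conditioning on $W$ shows that it satisfies \eqref{eq:AR}.

If $F$ has no atom, then $W>0$ almost surely. In that case $p+1$ consecutive observations of this process have a positive density, and the marginal densities of the first $p$ and the last $p$ of them coincide. As in Meitz et al.\ (2018), take the conditional density of the last observation given the others as the transition density of a Markov chain of order $p$. Started from the common $p$--dimensional marginal, this chain is stationary, has marginal distribution $F$, and satisfies \eqref{eq:AR}. From almost every state its $p$--step transition density is positive almost everywhere. Its invariant sets are therefore trivial, and it is ergodic.
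\end{proof}

\begin{proof}[\textbf{\emph{Proof of Theorem 2}}]
(i) For $\xi\in\mathbb R^T$ let $\Delta(\xi)=|\av e^{i\xi_t}-\exp(-\frac12\av\xi_t^2)|$. This function is bounded by $2$ and is Lipschitz with constant $2$ in the norm $(\av\xi_t^2)^{1/2}$. By the definition of $\dist$ and dominated convergence, it suffices to show that for each fixed $\bu=(u_0,\ldots,u_{d-1})'$,
\begin{equation}
\sup_{\mathcal Y(\bphi)}E\,\Delta(\bu'\by_1,\ldots,\bu'\by_T)\to0\quad\text{in $\PP$--probability}.\label{eq:goal}
\end{equation}

Fix $L$, $\chi$, and an even integer $m$. For $|s|\le J$ define $\xi^{[s]}\in\mathbb R^T$ by
\[
\xi^{[s]}_t=(|s|+p)^{1/2}\sum_{l=0}^{d-1}u_l\tilde\psi_{t-l-s}.
\]
Lemma 5 applies to each signed sum $\pm\xi^{[s_1]}\pm\cdots\pm\xi^{[s_j]}$ with $j\le m$, and the number of these sums is polynomial in $p$. With $\PP$--probability tending to one, $|G_j|\le R^{-1/5}$ at all of them. By the polarization identity, every coefficient of the polynomials
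\[
\zeta\mapsto G_j\Bigl(\sum_{|s|\le J}\zeta_s\xi^{[s]}\Bigr),\qquad j=1,\ldots,m,
\]
is then bounded by $R^{-1/5}$. This event depends only on the autoregressive coefficients. Fix $\bphi$ for which it and the event of Lemma 1 occur and for which $\|\Psi_p-\tilde\Psi\|\le1$.

Now take any process in $\mathcal Y(\bphi)$, with errors $\varepsilon_s$ as in \eqref{eq:MA}. Set $\zeta_s=(|s|+p)^{-1/2}\varepsilon_s$ and $X=\sum_{|s|\le J}\zeta_s\xi^{[s]}$. The $\zeta_s$ are martingale differences with $\sum_{|s|\le J}E\zeta_s^2\le C\log p$. By Lemma 6,
\begin{equation}
P\Bigl(\max_{j\le m}|G_j(X)|>R^{-1/5}\log^Cp\Bigr)\le C/\log p,\label{eq:GX}
\end{equation}
with $C$ independent of the process. Let $M_2=\av X_t^2$. Taylor's formula for the characteristic functions of the empirical distribution of $X$ and of $\mathcal N(0,M_2)$ gives
\[
\Delta(X)\le\sum_{j=1}^m\frac{|G_j(X)|}{j!}+\frac{2(M_2/2)^{m/2}}{(m/2)!}.
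\]
Put $|\bu|_1=\sum_l|u_l|$. The errors are orthogonal and have variance at most one. Hence $EM_2\le4|\bu|_1^2$ and, by Lemma 1,
\[
\{E(\bu'\by_t-X_t)^2\}^{1/2}\le|\bu|_1\bigl(\|\Psi_p-\tilde\Psi\|+2/p\bigr),\qquad1\le t\le T.
\]
Combine these bounds with \eqref{eq:GX}, and split according to whether $M_2\le b$. For every $b>0$, the supremum in \eqref{eq:goal} is at most
\[
2|\bu|_1\|\Psi_p-\tilde\Psi\|+\frac{8|\bu|_1^2}b+\frac{2(b/2)^{m/2}}{(m/2)!}+o(1).
\]
Choose first $b$ and then $m$ large, and choose $L$ and $\chi$ by Lemma 4. This proves \eqref{eq:goal}.

(ii) We begin with a truncation that is valid for every process in $\mathcal Y(\bphi)$. Let $0<\eta<1$ and $e_j=\psi_j\varepsilon_{-j}$. Split $e_j$ into three parts according to whether $|e_j|\le\eta$, $\eta<|e_j|\le1/\eta$, or $|e_j|>1/\eta$. Centre each part by its conditional mean given $\mathcal F_{-j-1}$, and let $y^\eta$ be the sum over $j$ of the centred first parts.

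The centred third parts have total $L^1$ norm at most $2\eta\sum_jEe_j^2\le2\eta$. By orthogonality and stationarity, the sum of the centred second parts has second moment at most
\[
E\Bigl[\varepsilon_0^2\sum_j\psi_j^2\,1\{\eta<|\psi_j\varepsilon_0|\le1/\eta\}\Bigr]\le s_p(\eta^{-2}).
\]
Therefore
\begin{equation}
E|y_0-y^\eta|\le s_p(\eta^{-2})^{1/2}+2\eta.\label{eq:trunc}
\end{equation}
If the errors are independent, $y^\eta$ is a sum of independent centred variables bounded by $2\eta$, with total variance $w\le1$. Lindeberg's replacement argument gives $|Ee^{iuy^\eta}-e^{-wu^2/2}|\le C\eta|u|^3$ with an absolute constant. Thus $\dist(F,\mathcal N(0,w))\le s_p(\eta^{-2})^{1/2}+C\eta$, and the claim follows from Lemma 7.
\end{proof}

\begin{proof}[\textbf{\emph{Proof of Theorem 3}}]
The statements of full volume follow from Theorem 1 and from the Gaussian autoregression. For the others, we may assume that $F$ has mean zero and variance one.

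(i) Suppose that $\vol_p(\mathcal A_p(F))$ is bounded away from zero along a subsequence, and let $\delta>0$. Then some $\bphi\in\mathcal A_p(F)$ has property (i) of Theorem 2 with $d=1$. Consider an AR($\bphi$) process with marginal distribution $F$. Since $E[P_T]=F$, the distance from $F$ to the mixture $E[\mathcal N(0,\hat\Gamma_T)]$ is at most $\delta$. The mixing variables $\hat\Gamma_T$ are nonnegative with mean one, so their distributions are tight. Letting $\delta\to0$ and passing to a weakly convergent subsequence shows that $F$ is a normal variance mixture.

(ii) Suppose that $\vol_p(\mathcal H_p(F))$ is bounded away from zero along a subsequence. By (i), $F$ is the distribution of $W^{1/2}Z$, and $E[W]=1$ because $F$ has variance one. By Lemma 7, for each $\eta\in(0,1)$ there are $p$ and $\bphi\in\mathcal H_p(F)$ with $s_p(\eta^{-2})\le\eta^2$. Take a corresponding process with marginal distribution $F$ and $E[\varepsilon_t^2\mid\mathcal F_{t-1}]=1$. By \eqref{eq:trunc}, $y^\eta$ converges in distribution to $F$ as $\eta\to0$.

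The $j$th martingale difference in $y^\eta$ is bounded by $2\eta$ and has conditional variance at most $\psi_j^2$. The conditional mean of its exponential is thus at most $\exp(e^{2\eta}\psi_j^2/2)$. Successive conditioning in finite partial sums and Fatou's lemma give $E\exp(y^\eta)\le\exp(e^{2\eta}/2)$. Letting $\eta\to0$, we obtain
\[
Ee^{W/2}=\int e^x\,dF(x)\le e^{1/2}=e^{E[W]/2}.
\]
By the strict form of Jensen's inequality, $W=1$ almost surely. Hence $F$ is normal.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item \textsc{Barndorff-Nielsen, O.} \& \textsc{Schou, G.} (1973). On the parametrization of autoregressive models by partial autocorrelations. \textit{J. Mult. Anal.} \textbf{3}, 408--419.
\item \textsc{Bercu, B.} \& \textsc{Touati, A.} (2008). Exponential inequalities for self-normalized martingales with applications. \textit{Ann. Appl. Prob.} \textbf{18}, 1848--1869.
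\item \textsc{Bickel, P.~J.} \& \textsc{B\"uhlmann, P.} (1996). What is a linear process? \textit{Proc. Nat. Acad. Sci.} \textbf{93}, 12128--12131.
\item \textsc{Chhaibi, R.} \& \textsc{Najnudel, J.} (2019). On the circle, $GMC^\gamma=\varprojlim C\beta E_n$ for $\gamma=\sqrt{2/\beta}$ ($\gamma\le1$). arXiv:1904.00578.
\item \textsc{Dewald, L.~S.} \& \textsc{Lewis, P.~A.~W.} (1985). A new Laplace second-order autoregressive time-series model -- NLAR(2). \textit{IEEE Trans. Info. Theory} \textbf{31}, 645--651.
\item \textsc{Diaconis, P.} \& \textsc{Freedman, D.} (1984). Asymptotics of graphical projection pursuit. \textit{Ann. Statist.} \textbf{12}, 793--815.
\item \textsc{Ethier, S.~N.} \& \textsc{Kurtz, T.~G.} (1986). \textit{Markov Processes: Characterization and Convergence}. Wiley.
\item \textsc{Foia\c{s}, C.} \& \textsc{Str\u{a}til\u{a}, \c{S}.} (1968). Ensembles de Kronecker dans la th\'eorie ergodique. \textit{C. R. Acad. Sci. Paris A} \textbf{267}, 166--168.
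\item \textsc{Gaver, D.~P.} \& \textsc{Lewis, P.~A.~W.} (1980). First-order autoregressive gamma sequences and point processes. \textit{Adv. Appl. Prob.} \textbf{12}, 727--745.
\item \textsc{Grunwald, G.~K.}, \textsc{Hyndman, R.~J.}, \textsc{Tedesco, L.} \& \textsc{Tweedie, R.~L.} (2000). Non-Gaussian conditional linear AR(1) models. \textit{Aust. N. Z. J. Statist.} \textbf{42}, 479--495.
\item \textsc{Jacobs, P.~A.} \& \textsc{Lewis, P.~A.~W.} (1983). Stationary discrete autoregressive-moving average time series generated by mixtures. \textit{J. Time Ser. Anal.} \textbf{4}, 19--36.
\item \textsc{Jones, M.~C.} (1987). Randomly choosing parameters from the stationarity and invertibility region of autoregressive-moving average models. \textit{Appl. Statist.} \textbf{36}, 134--138.
\item \textsc{Kahane, J.-P.} \& \textsc{Peyri\`ere, J.} (1976). Sur certaines martingales de Benoit Mandelbrot. \textit{Adv. Math.} \textbf{22}, 131--145.
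\item \textsc{Kiselev, A.}, \textsc{Last, Y.} \& \textsc{Simon, B.} (1998). Modified Pr\"ufer and EFGP transforms and the spectral analysis of one-dimensional Schr\"odinger operators. \textit{Commun. Math. Phys.} \textbf{194}, 1--45.
\item \textsc{Mallows, C.~L.} (1967). Linear processes are nearly Gaussian. \textit{J. Appl. Prob.} \textbf{4}, 313--329.
\item \textsc{Meitz, M.}, \textsc{Preve, D.} \& \textsc{Saikkonen, P.} (2018). A mixture autoregressive model based on Student's $t$--distribution. arXiv:1805.04010.
\item \textsc{Mena, R.~H.} \& \textsc{Walker, S.~G.} (2007). Stationary mixture transition distribution (MTD) models via predictive distributions. \textit{J. Statist. Plan. Infer.} \textbf{137}, 3103--3112.
\item \textsc{Peligrad, M.} \& \textsc{Utev, S.} (2006). Central limit theorem for stationary linear processes. \textit{Ann. Prob.} \textbf{34}, 1608--1622.
\item \textsc{Pisier, G.} (1986). Probabilistic methods in the geometry of Banach spaces. In \textit{Probability and Analysis}, Lecture Notes in Mathematics 1206. Springer, pp.\ 167--241.
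\item \textsc{Pitt, M.~K.}, \textsc{Chatfield, C.} \& \textsc{Walker, S.~G.} (2002). Constructing first order stationary autoregressive models via latent processes. \textit{Scand. J. Statist.} \textbf{29}, 657--663.
\item \textsc{Simon, B.} (2005). \textit{Orthogonal Polynomials on the Unit Circle, Part 1}. American Mathematical Society.
\item \textsc{Spanos, A.} (1994). On modeling heteroskedasticity: the Student's $t$ and elliptical linear regression models. \textit{Economet. Theory} \textbf{10}, 286--315.
\item \textsc{Zheng, X.}, \textsc{Kottas, A.} \& \textsc{Sans\'o, B.} (2022). On construction and estimation of stationary mixture transition distribution models. \textit{J. Comp. Graph. Statist.} \textbf{31}, 283--293.
\end{list}

\end{document}
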